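# MINIMAX LOCALIZED TESTING OF COORDINATE CONTRIBUTIONS UNDER ROUGH CONDITIONAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider testing whether one response coordinate takes part in the difference between two conditional distributions at a given point of $\mathbb R^d$. The existing test, LTCC, requires conditional distributions with at least two derivatives in the covariate and a first-stage estimator that converges sufficiently fast in total variation. We remove both requirements. The distributions may have any Hölder smoothness $\beta>0$, while the tested contrast has smoothness $s\ge\beta$. For an explicit higher-order statistic, we prove Gaussian and weighted-$\chi^2$ limits and give a multiplier bootstrap that is uniformly asymptotically exact for every $\beta$. We show that the minimax separation rate is $n^{-1/(2+d/s)}\vee n^{-1/(1+d/(2s)+d/(4\beta))}$ and that the bootstrap test attains it. The limiting covariance of LTCC is retained when $\beta\ge sd/(4s+2d)$. Below this threshold, no test attains the regression rate, even with known covariate distributions.

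## 1 INTRODUCTION

When two populations have different multivariate responses at the same covariate value, it is natural to ask which coordinates are involved. A coordinate can be involved through its own distribution or through its association with the others. Anonymous (2026), cited below as LTCC, encoded both effects in a contrast $\gamma(x_0)$ with values in a reproducing kernel Hilbert space (RKHS). Their main results, Theorems 4.1 and 4.2, give limit distributions for an estimator of $\|\gamma(x_0)\|^2$, bootstrap validity, and consistency against fixed alternatives.

Two conditions restrict those results. First, the entire conditional response distribution must be estimated in total variation, with squared error negligible relative to the standard error of the contrast. Smoothness in the covariate does not provide such an estimator. Even without covariates, no estimator is consistent in total variation for all continuous distributions (Devroye & Györfi, 1990). Second, the entire conditional distribution must have the smoothness that the localization kernel exploits. This includes the margins of the other coordinates, which the hypothesis is designed to ignore.

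We therefore distinguish the smoothness $\beta$ of the distributions from the smoothness $s$ of the contrast. The gap can be large. If the coordinate contributes nothing near $x_0$, the contrast vanishes there, however rough the distributions are. We estimate the contrast on very small cells, correct the bias within each cell, and then average over a larger window.

We make three contributions.

1. **Limit theory without a first stage.** We obtain both limit distributions for every $\beta>0$. No nuisance convergence rate or response density is assumed.
2. **Uniform bootstrap calibration.** One multiplier per cell gives asymptotically exact tests and confidence balls, uniformly over the model. This remains true when the estimator is not asymptotically linear.
3. **The minimax separation rate.** For responses of dimension at least two, alternatives with $\|\gamma(x_0)\|\ge r_n$ can be detected with power tending uniformly to one if and only if $r_n/\rho_n\to\infty$, where
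$$
\rho_n=\begin{cases}n^{-1/(2+d/s)},&\beta\ge\beta^*,\\[2pt] n^{-1/(1+d/(2s)+d/(4\beta))},&\beta<\beta^*,\end{cases}
\qquad \beta^*=\frac{sd}{4s+2d}. \tag{1}
$$

The simulations in LTCC use $d=1$ and a second-order kernel. There, for a twice differentiable contrast, we obtain the same limits with distributions that are only Hölder-$1/5$.

Our main theorems use an infinitely differentiable association kernel, such as the Gaussian kernel used in LTCC. Appendix D removes the first-stage condition for all the remaining kernels and bandwidths that LTCC allows.

### 1.1 Related Work

**Local two-sample tests and conditional copulas.** The hypothesis, the contrast, and its first influence function are due to LTCC, which is the closest work. Yan et al. (2022) test equality of entire conditional distributions at a point. Kim et al. (2019) obtain minimax rates for local two-sample tests based on regression. Veraverbeke et al. (2011) study kernel estimators of conditional copulas under smoothness of the conditional distributions.

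**Smooth contrasts of rough functions.** The exponent and threshold in (1) are those found by Kennedy et al. (2024) for estimating a conditional average treatment effect. Their upper bound needs conditions on estimation of the covariate density. Hou & Li (2026) study the role of design smoothness in that problem, and Liu & Neykov (2026) treat global losses. These papers concern a difference of conditional means. Our contrast is Hilbert-valued and depends nonlinearly on whole distributions, and we also calibrate the test on both sides of the threshold. Our lower bound borrows from Shen et al. (2020) and Kennedy et al. (2024) the idea of matching a target bump with squared nuisance bumps. The covariate density in the latter construction vanishes between the bumps, whereas ours is uniform.

**Higher-order bias correction.** The reduction of smooth integral functionals to linear, quadratic, and cubic terms comes from Birgé & Massart (1995), Laurent (1996), and Kerkyacharian & Picard (1996). Robins et al. (2008) develop higher-order influence functions, and Robins et al. (2016) prove normal limits for quadratic estimators. We use the Taylor estimator with independent folds of Koltchinskii & Li (2023). We apply it to finitely many marginal CDF values at a time, so no pilot estimator has to converge in total variation.

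## 2 LOCALIZED NO-CONTRIBUTION HYPOTHESIS

Fix $x_0\in\mathbb R^d$ and a coordinate $j$ of the response $Y\in\mathbb R^p$. In population $\ell\in\{1,2\}$, let $f^{(\ell)}$ be the covariate density and $F_x^{(\ell)}$ the distribution of $Y$ given $X=x$.

For a distribution $F$ with continuous marginal CDFs $F_1,\dots,F_p$, let $U=(F_r(Y_r))_{r\le p}$ with $Y\sim F$, and put
$$C_j(F)=\mathcal L(U)-\mathrm{Unif}(0,1)\otimes\mathcal L(U_{-j}),$$
where the uniform factor occupies position $j$. The hypothesis $H_{0,j}(x_0)$ states that $F^{(1)}_{x_0}$ and $F^{(2)}_{x_0}$ have the same $j$th marginal and the same $C_j$.

Let $k_F$ and $k_C$ be bounded, measurable, characteristic kernels on $\mathbb R$ and $\mathbb R^p$. Assume their RKHSs are separable, and let $\mathcal H$ be the direct sum. We extend the embedding used in LTCC to finite signed measures $M$ on $\mathbb R^p$, with norm $\|M\|=|M|(\mathbb R^p)$. Define
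$$v_M(y)=\big(M(\mathbb R^p),\,M\{z:z_1\le y_1\},\dots,M\{z:z_p\le y_p\}\big).$$
For $v=(v_0,\dots,v_p)$ with $v_0>0$, write $u=(v_1,\dots,v_p)/v_0$ and set
$$
\Psi(y,v)=\frac1{v_0}\Big(k_F(\cdot,y_j),\ k_C(\cdot,u)-\int_0^1k_C(\cdot,(t,u_{-j}))\,dt\Big),
\qquad
\Theta(M)=\int\Psi(y,v_M(y))\,dM(y).
$$
Then $\Theta(cM)=\Theta(M)$ for $c>0$. For $F$ as above, $\Theta(F)$ consists of the kernel mean embeddings of $F_j$ and $C_j(F)$. Put
$$
M_x^{(\ell)}=f^{(\ell)}(x)F_x^{(\ell)},\qquad \gamma(x)=\Theta(M_x^{(2)})-\Theta(M_x^{(1)}),\qquad Q=\|\gamma(x_0)\|^2 .
$$
When the margins at $x_0$ are continuous, Proposition 2.1 of LTCC states that $H_{0,j}(x_0)$ holds if and only if $Q=0$.

## 3 HIGHER-ORDER DEBIASING AND CROSS-FITTING

The data are two independent i.i.d. samples of $(X,Y)$, of sizes $n_1$ and $n_2$, with $n=n_1+n_2$. The dimensions $d$ and $p$ are fixed.

### 3.1 Higher-Order Derivatives

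**Assumption 3.1.** *The RKHS-valued map $u\mapsto k_C(\cdot,u)$ is infinitely differentiable.*

Write $\partial$ for differentiation in $v$ and $\Delta_y$ for the point mass at $y$.

**Proposition 3.1.** *Under Assumption 3.1, $\Theta$ is infinitely Fréchet differentiable on $\{M:M(\mathbb R^p)>0\}$, with*
$$
\begin{aligned}
D^k\Theta(M)[H_1,\dots,H_k]={}&\int\partial^k\Psi(y,v_M(y))[v_{H_1}(y),\dots,v_{H_k}(y)]\,dM(y)\\
&+\sum_{i=1}^k\int\partial^{k-1}\Psi(y,v_M(y))[v_{H_l}(y):l\ne i]\,dH_i(y).
\end{aligned}\tag{2}
$$
*Each derivative is bounded on $\{M(\mathbb R^p)\ge c,\ \|M\|\le C\}$, for $c,C>0$. For a probability measure $F$, let $\phi(y)=D\Theta(F)[\Delta_y]$ and $\psi(y,y')=D^2\Theta(F)[\Delta_y,\Delta_{y'}]$. Then*
$$
D^k\Theta(cF)=c^{-k}D^k\Theta(F),\qquad\int\phi\,dF=0,\qquad\int\psi(y,y')\,dF(y')=-\phi(y).\tag{3}
$$

Up to the sign attached to each population, $\phi$ is the influence function derived in LTCC.

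### 3.2 Cross-Fitted Multiscale Estimator

**Window and grids.** Let $G$ be a polynomial on $[-1,1]^d$, extended by zero, with $\int G=1$. Put $\omega(x)=h^{-d}G((x-x_0)/h)$ and $\mathcal W=x_0+[-h,h]^d$. Choose $\delta$ such that $2h/\delta$ is an integer, and choose an integer $T\ge1$. For $k=0,\dots,3$, grid $k$ partitions $\mathcal W$ into cubes of side $\delta_k$, where
$$\delta_0=\delta_1=\delta,\qquad\delta_2=\delta/T^2,\qquad\delta_3=\delta/T.$$
We call the cubes $B$ of grid 0 *cells*. Let $\Pi_k(x,z)$ be the kernel of the $L^2(\mathcal W)$ projection onto piecewise polynomials on grid $k$. Their total degree is at most $L_0$ for $k=0$ and at most $L$ for $k\ge1$.

**Local measures.** Consider one population and suppress $\ell$. Fix an integer $m\ge2$ and put $K=m+4$. Form disjoint folds $I_0,\dots,I_{K-1}$ of size $\bar n=\lfloor n_\ell/K\rfloor$, independently of the data. For $x\in\mathcal W$, define
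$$
\widehat M^a_{k,x}=\frac1{\bar n}\sum_{i\in I_a}\Pi_k(x,X_i)\Delta_{Y_i},\qquad\widehat R^a_{k,x}=\widehat M^a_{k,x}-\widehat M^a_{0,x}.
$$

**Correction for noise.** At fixed $x$ and $y$, write $v^a=v_{\widehat M^a_{0,x}}(y)$ and define the $k$-linear map
$$
S_k(y)=\sum_{q=0}^{m-1}\frac1{q!}\,\partial^{k+q}\Psi(y,v^0)[v^1-v^0,\dots,v^q-v^0,\ \cdot\ ].\tag{4}
$$
Define $\widehat A_{k,x}$ by the right side of (2), with $\partial^k\Psi$, $\partial^{k-1}\Psi$, and $dM$ replaced by $S_k$, $S_{k-1}$, and $d\widehat M^m_{0,x}$. It uses only folds $0,\dots,m$.

**Correction for smoothing.** Let $\widehat\theta(x)$ be the average of
$$
\sum_{k=0}^3\frac1{k!}\,\widehat A_{k,x}\big[\widehat R^{m+1}_{k,x},\dots,\widehat R^{m+k}_{k,x}\big]\tag{5}
$$
over the $K$ cyclic shifts of the fold labels. Finally, set
$$
Z_B=\int_B\omega(x)\{\widehat\theta^{(2)}(x)-\widehat\theta^{(1)}(x)\}\,dx,\qquad\widehat\gamma=\sum_BZ_B,\qquad\widehat Q=\|\widehat\gamma\|^2.\tag{6}
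$$
If $\inf_x\widehat M^a_{0,x}(\mathbb R^p)\le0$ for some fold, set all $Z_B=0$.

## 4 TESTING THE LOCALIZED NO-CONTRIBUTION HYPOTHESIS

### 4.1 Asymptotic Distributions

Rescale the covariate so that the neighborhood of interest is $\mathcal X_0=x_0+[-1/2,1/2]^d$. A Banach-valued map on $\mathcal X_0$ belongs to $\mathcal C^\beta(\Lambda)$ if its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $\Lambda$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $\Lambda$.

**Assumption 4.1.** *For some $0<\beta\le s$ and $\Lambda<\infty$:*

*(i) $f^{(\ell)}\ge1/\Lambda$ on $\mathcal X_0$, and $x\mapsto M_x^{(\ell)}$ belongs to $\mathcal C^\beta(\Lambda)$ in total variation, for $\ell=1,2$;*

*(ii) $\gamma\in\mathcal C^s(\Lambda)$;*

*(iii) the conditional margins at $x_0$ are continuous, and the covariance operator of $k_F(\cdot,Y_j)$ under $F^{(1)}_{x_0}$ has operator norm at least $1/\Lambda$.*

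Let $\mathcal P$ be the class of such pairs of distributions. Put $\mathcal P_0=\{P\in\mathcal P:Q=0\}$ and $\mathcal P_1(r)=\{P\in\mathcal P:Q\ge r^2\}$.

Every pair covered by LTCC with smoothness $\nu$ belongs to $\mathcal P$ with $\beta=s=\nu$ and some $\Lambda$. Part (i) follows from the product rule, and part (ii) from Proposition 3.1 and the chain rule. The covariance in (iii) is nonzero because a characteristic kernel separates points and $Y_j$ is not constant.

Define
$$
J=(2h/\delta)^d,\qquad N=n\delta^d,\qquad\lambda=n\delta_2^d,\qquad a_n^2=\frac{1+\lambda^{-1}}{nh^d}.
$$
The remaining conditions concern only the sample sizes and the tuning. Theorem 4.3 shows that the tuning conditions can be met for all $\beta$ and $s$.

**Assumption 4.2.** *(i) $n_\ell/n\to\pi_\ell\in(0,1)$. (ii) All moments of $G$ of total degree in $[1,s)$ vanish, $L_0=\lceil\beta\rceil-1$, and $L=\deg G+(4\lceil\beta\rceil+1)L_0$. (iii) $h\to0$, $J\to\infty$, $a_n\to0$, and $(1+\lambda)^{-1}\to\tau\in[0,1]$. (iv) $N\ge n^{2/m}$ for large $n$, and $Nh^{2(s\wedge1)}\to0$.*

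**Assumption 4.3.** $h^s+\delta^{4\beta}+\delta_2^{2\beta}=o(a_n)$.

Write $f_\ell=f^{(\ell)}(x_0)$ and $R_G=\int G^2$. Let $\phi_\ell,\psi_\ell$ be the functions in Proposition 3.1 for $F=F^{(\ell)}_{x_0}$, evaluated at independent draws from $F$. Let $\mathbb G$ be a centered Gaussian element of $\mathcal H$ with covariance
$$
V=R_G\sum_{\ell=1}^2\left\{\frac{1-\tau}{\pi_\ell f_\ell}\,\mathbb E[\phi_\ell\otimes\phi_\ell]+\frac{\tau K\binom{L+d}{d}}{4\pi_\ell^2f_\ell^2}\,\mathbb E[\psi_\ell\otimes\psi_\ell]\right\}.\tag{7}
$$

**Theorem 4.1.** *Suppose Assumptions 3.1 and 4.1–4.3 hold.*

*(i) For each fixed $P\in\mathcal P$ with $Q>0$,*
$$a_n^{-1}(\widehat Q-Q)\rightsquigarrow\mathcal N\big(0,\,4\langle V\gamma(x_0),\gamma(x_0)\rangle\big).$$

*(ii) For every $A<\infty$,*
$$
\sup_{P\in\mathcal P:\,Q\le A^2a_n^2}\ \sup_t\left|\mathbb P(a_n^{-2}\widehat Q\le t)-\mathbb P\big(\|\mathbb G+a_n^{-1}\gamma(x_0)\|^2\le t\big)\right|\to0.
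$$
*In particular, under the null, $a_n^{-2}\widehat Q$ converges in distribution to a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $V$.*

When $\tau=0$, $a_n^2V$ agrees to first order with the covariance in LTCC for the same $G$ and $h_1=h_2=h$. This case covers every $\beta\ge\beta^*$ and every bandwidth $h=n^{-u}$ with $1/(2s+d)<u<1/d$. Indeed,
$$2\beta/d\ge s/(2s+d)>(1-ud)/2,$$
so the tuning conditions hold with $T=1$, $N\asymp n^\kappa$ for small $\kappa>0$, and $m>2/\kappa$. When $\tau=1$, a degenerate quadratic term determines the limit.

### 4.2 Multiplier Bootstrap Calibration

Let $\omega_B=\int_B\omega$, and draw independent standard normal variables $\xi_B$, one for each cell. Define
$$
Q^*=\Big\|\sum_B\xi_B(Z_B-\omega_B\widehat\gamma)\Big\|^2.\tag{8}
$$
Write $\mathbb P^*$ for probability given the data, and let $c^*_{1-\alpha}$ be the $(1-\alpha)$ quantile of $Q^*$ under $\mathbb P^*$. The test rejects when $\widehat Q>c^*_{1-\alpha}$. It does not use $\Lambda$.

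**Theorem 4.2.** *Suppose Assumptions 3.1 and 4.1–4.3 hold, and fix $\alpha\in(0,1)$.*

*(i) Uniformly over $\mathcal P$,*
$$\sup_t\big|\mathbb P^*(a_n^{-2}Q^*\le t)-\mathbb P(\|\mathbb G\|^2\le t)\big|\xrightarrow{p}0,
\qquad
\mathbb P\big(\|\widehat\gamma-\gamma(x_0)\|^2\le c^*_{1-\alpha}\big)\to1-\alpha.$$
*In particular, the rejection probability tends to $\alpha$ uniformly over $\mathcal P_0$.*

*(ii) If $r_n/a_n\to\infty$, the rejection probability tends to one uniformly over $\mathcal P_1(r_n)$.*

### 4.3 Minimax Separation Rate

**Theorem 4.3.** *Suppose Assumptions 3.1 and 4.2(i) hold. Let $0<\beta\le s$, let $r_n>0$, and define $\rho_n$ by (1).*

*(i) If $r_n/\rho_n\to\infty$, the tuning can be chosen so that Assumptions 4.2–4.3 hold and $a_n=o(r_n)$. The bootstrap test then has rejection probability tending uniformly to $\alpha$ on $\mathcal P_0$ and to one on $\mathcal P_1(r_n)$. There is also a tuning for which $\|\widehat\gamma-\gamma(x_0)\|=O_p(\rho_n)$ uniformly over $\mathcal P$.*

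*(ii) Let $p\ge2$ and $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on $k_F$. Let $\varphi_n$ be any tests with $\limsup_n\sup_{\mathcal P_0}\mathbb E\varphi_n\le\alpha<1$. Then*
$$\limsup_n\ \inf_{\mathcal P_1(r_n)}\mathbb E\varphi_n$$
*is less than one if $r_n=O(\rho_n)$, and is at most $\alpha$ if $r_n=o(\rho_n)$.*

The proof of (ii) uses uniform covariates in both populations and null distributions with $\gamma\equiv0$. The slower rate below $\beta^*$ therefore arises from the unknown conditional margins, and knowing the design does not remove it.

## 5 CONCLUSION

Localized inference on coordinate contributions is possible without estimating the conditional distributions in total variation. A single construction is asymptotically exact and rate-optimal at every positive Hölder smoothness. The tuning uses $\beta$ and $s$, and we have not addressed adaptation to them. The required number of folds can be large, and we have not evaluated finite-sample performance.

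## A HOW ROUGH MARGINS IMITATE ASSOCIATION

We construct null distributions whose average is an alternative. Let $p\ge2$ and, without loss of generality, $j=1$ and $x_0=0$. In both populations, $X$ is uniform on $\mathcal X_0$ and $Y\in[0,1]^p$. Put $\sigma_i(y)=\operatorname{sign}(y_i-1/2)$.

Take smooth functions $w$ and $\vartheta$ supported in $[-1,1]^d$, with $w(0)=1$ and $\sum_{z\in\mathbb Z^d}\vartheta(x-z)^2=1$. Such a $\vartheta$ is obtained by dividing a bump that is positive on $(-1,1)^d$ by the square root of the sum of its squared translates. For small $r>0$, a constant $A$, and signs $\epsilon=(\epsilon_z)$, set
$$
h_r=(Ar)^{1/s},\qquad\eta=(Ar)^{1/(2\beta)},\qquad\zeta_\epsilon(x)=\sqrt r\,w(x/h_r)\sum_z\epsilon_z\vartheta(x/\eta-z).
$$
Define pairs of populations by the following conditional densities.

| Pair | Population 1 | Population 2 |
|---|---|---|
| $P_0$ | $1$ | $1$ |
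| $P_*$ | $1$ | $1+r\,w(x/h_r)^2\sigma_1\sigma_2$ |
| $P_\epsilon$ | $1+\zeta_\epsilon\sigma_1$ | $(1+\zeta_\epsilon\sigma_1)(1+\zeta_\epsilon\sigma_2)$ |

**Proposition A.1.** *There are constants $A,c_0>0$ and $\Lambda_0=\Lambda_0(k_F)$ such that, for $\Lambda\ge\Lambda_0$ and small $r$, we have $P_0\in\mathcal P_0$ and $P_*\in\mathcal P_1(c_0r)$. If $2\beta\le s$, every $P_\epsilon$ belongs to $\mathcal P_0$. Under independent uniform signs, each density of $P_\epsilon$ averages to the corresponding density of $P_*$.*

*Proof.* Under $P_0$ and $P_\epsilon$, the response coordinates are conditionally independent and the first marginal is the same in both populations. Hence $\gamma\equiv0$.

Under $P_*$, all margins are uniform and $Y_{-1}$ is uniform on its cube. Thus
$$\gamma(x)=r\,w(x/h_r)^2(0,g),\qquad g=\int_{[0,1]^p} k_C(\cdot,u)\sigma_1(u)\sigma_2(u)\,du.$$
The densities $1$ and $1+\sigma_1\sigma_2$ differ and $k_C$ is characteristic, so $c_0=\|g\|>0$.

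By scaling, $r\,w(x/h_r)^2$ has Hölder norms of orders $s$ and $\beta$ at most $C/A$. If $2\beta\le s$, then $\eta\le h_r$. At most $2^d$ translates of $\vartheta$ are nonzero at any point, so $\zeta_\epsilon$ and $\zeta_\epsilon^2$ have $\beta$-Hölder norm at most $C\sqrt r\,\eta^{-\beta}=C/\sqrt A$. For large $A$, Assumption 4.1(i)–(ii) holds with $\Lambda=2$.

The conditional density of $Y_1$ is at least $1/2$ for small $r$. The covariance of $k_F(\cdot,Y_1)$ is therefore at least half its value under the uniform distribution, which gives (iii). Finally, $\mathbb E\zeta_\epsilon(x)=0$ and $\mathbb E\zeta_\epsilon(x)^2=r\,w(x/h_r)^2$. □

## B ESTIMATION DETAILS

In this appendix and in C.2–C.5, Assumptions 3.1, 4.1, and 4.2 are in force. All constants and remainders are uniform over $\mathcal P$. We suppress $\ell$ when treating one population.

### B.1 Projection Bounds

Rescaling an orthonormal polynomial basis of the unit cube gives $|\Pi_k|\le C\delta_k^{-d}$. The kernel is symmetric and vanishes unless its arguments lie in the same cube of grid $k$. Hence $\sup_x\int|\Pi_k(x,z)|\,dz\le C$, and
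$$
|\Pi_0|,|\Pi_1|\le\frac{Cn}N,\qquad|\Pi_2|\le\frac{Cn}\lambda,\qquad|\Pi_3|\le\frac{Cn}{\sqrt{N\lambda}}.\tag{9}
$$
Each projection reproduces the Taylor polynomial of $M$ of degree $L_0$ on each cube. Therefore
$$
\sup_{x\in\mathcal W}\|M_x-(\Pi_kM)_x\|\le C\delta_k^\beta.\tag{10}
$$
We also have $\lambda\le N$, $JN=2^dnh^d$, and $\int_B|\omega|\le C/J$. Write
$$\bar M=\Pi_0M,\quad R=M-\bar M,\quad R_k=\Pi_kM-\bar M,\quad A_{k,x}=D^k\Theta(\bar M_x),\quad A_k^\circ=D^k\Theta(M_{x_0}).$$

By Fubini's theorem, each multilinear map $A$ used below acts by integrating the function $A(y_1,\dots,y_k)=A[\Delta_{y_1},\dots,\Delta_{y_k}]$ against its arguments. We identify the map with this function.

### B.2 Poissonization and Truncation

The procedure uses only observations with $X_i\in\mathcal W$. Their number in a fold is $\mathrm{Bin}(\bar n,q)$ with $q\le Ch^d$. This variable can be coupled to a $\mathrm{Poisson}(\bar nq)$ variable with failure probability at most $q$ (Barbour & Hall, 1984). At a cost $O(h^d)$ in every probability, we may thus take the folds to be independent Poisson processes on $\mathcal W\times\mathbb R^p$ with intensity $\bar n\,M_z(dy)\,dz$. Statistics computed in different cells are then independent.

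Let $\dot{\mathbb M}^a=\bar n^{-1}\sum_{i\in I_a}\Delta_{(X_i,Y_i)}-M_z(dy)\,dz$. For a kernel $\mathsf K$, put $(\mathsf K\dot{\mathbb M}^a)_x=\int\mathsf K(x,z)\,\dot{\mathbb M}^a(dz,\cdot)$.

The integral $I$ of a bounded $\mathcal H$-valued function $g$ against a compensated Poisson process with finite intensity $\mu$ satisfies
$$
\operatorname{Cov}(I)=\int g\otimes g\,d\mu,\qquad\mathbb E\|I\|^4\le3\Big(\int\|g\|^2d\mu\Big)^2+\int\|g\|^4d\mu.\tag{11}
$$
For real $g$, its cumulant of order $i\ge2$ is $\int g^i\,d\mu$. Put $\bar v=v_{\bar M_x}(y)$. The coordinates of $v^a-\bar v$ have cumulants $O(N^{1-i})$, so for every $q\ge1$,
$$
\sup_{x,y}\mathbb E|v^a-\bar v|^q\le C_qN^{-q/2}.\tag{12}
$$

On a cell, $x\mapsto(\widehat M^a_{0,x}-\bar M_x)(\mathbb R^p)$ is a polynomial of fixed degree. Its supremum is at most a constant times its maximum over a fixed number of points. Moreover, $\|\widehat M^a_{0,x}\|$ is at most $C/N$ times a Poisson count with mean $O(N)$. Apply high-order moment bounds and a union bound over the $J=O(n)$ cells, using $N\ge n^{2/m}$. For a constant $C_1$, with probability tending to one,
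$$\widehat M^a_{0,x}(\mathbb R^p)\ge1/(2\Lambda),\qquad\|\widehat M^a_{0,x}\|\le C_1\qquad\text{for all }a,x.$$
For large $C_1$ and $n$, the same bounds hold for $M_x$ and $\bar M_x$.

Multiply $\Psi$ by a smooth function of $v$ that has compact support in $\{v_0>0\}$ and equals one near $\{v_0\ge1/(2\Lambda),\ |v|_\infty\le C_1\}$. Use (4)–(6) with this modified $\Psi$ for every sample. The statistics are unchanged with probability tending to one, and $\Theta$ and its derivatives are unchanged at $M_x$ and $\bar M_x$. All derivatives of $\Psi$ are now uniformly bounded. The moment calculations in C.2–C.3 refer to this truncated Poisson version.

## C PROOFS AND TECHNICAL DETAILS

### C.1 Proof of Proposition 3.1

The map $M\mapsto v_M$ is linear, with $\sup_y|v_M(y)|_\infty\le\|M\|$. Each derivative of $\Psi(y,\cdot)$ is bounded on compact subsets of $\{v_0>0\}$, uniformly in $y$. By Taylor's theorem, $M\mapsto\Psi(\cdot,v_M(\cdot))$ is smooth in the supremum norm. Integration is a bounded bilinear pairing, so the product rule gives (2) and the stated bounds.

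Differentiating $\Theta(cM)=\Theta(M)$ in $M$ gives the first identity in (3). Differentiating that identity in $c$ at $c=1$, for $k=0$ and $k=1$, gives the other two. □

### C.2 Bias and Noise Bounds

Split the first derivative as $D\Theta(M)=\Gamma_M+\Gamma'_M$, where
$$\Gamma_M(y)=\Psi(y,v_M(y)),\qquad\Gamma'_M(y)=\int\partial\Psi(y',v_M(y'))[v_{\Delta_y}(y')]\,dM(y').$$

**Lemma C.1.** *For $k\le3$, uniformly in $x$ and $\mathbf y=(y_1,\dots,y_k)$,*
$$
\|\mathbb E\widehat A_{k,x}(\mathbf y)-A_{k,x}(\mathbf y)\|\le CN^{-m/2},\qquad\mathbb E\|\widehat A_{k,x}(\mathbf y)-A_{k,x}(\mathbf y)\|^2\le C/N.
$$
*Moreover,*
$$
\widehat A_{0,x}=\Theta(\bar M_x)+\Gamma_{\bar M_x}[(\Pi_0\dot{\mathbb M}^m)_x]+\Gamma'_{\bar M_x}[(\Pi_0\dot{\mathbb M}^1)_x]+\varrho_x,\qquad\mathbb E\|\varrho_x\|^2\le CN^{-2}.\tag{13}
$$

*Proof.* The vectors $v^a$ are independent with mean $\bar v$. Thus $\mathbb E[S_k\mid v^0]$ is the Taylor polynomial of degree $m-1$ of $\partial^k\Psi(y,\cdot)$ about $v^0$, evaluated at $\bar v$. By (12), $\mathbb ES_k=\partial^k\Psi(y,\bar v)+O(N^{-m/2})$. Fold $m$ is independent of $S_k$, and the first bound follows.

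Let $\mathcal E=\max_{a<m}|v^a-\bar v|$. Expanding the terms $q=0,1$ of (4) about $\bar v$ and bounding the others gives
$$
S_k=\partial^k\Psi(y,\bar v)+\partial^{k+1}\Psi(y,\bar v)[v^1-\bar v,\ \cdot\ ]+O(\mathcal E^2+\mathcal E^m).\tag{14}
$$
In particular, $\mathbb E\|S_k-\partial^k\Psi(y,\bar v)\|^2\le C/N$.

Suppose a random function $g$ is independent of fold $m$ and $\sup_y\mathbb E\|g(y)\|^2\le c$. Minkowski's inequality and (11) give
$$\mathbb E\Big\|\int g\,d\bar M_x\Big\|^2\le Cc,\qquad\mathbb E\Big\|\int g\,d(\widehat M^m_{0,x}-\bar M_x)\Big\|^2\le Cc/N.$$
Applying these inequalities to the terms of (2) proves the second bound. Finally,
$$
\varrho_x=\int\{S_0-\Psi(y,\bar v)\}\,d(\widehat M^m_{0,x}-\bar M_x)+\int\{S_0-\Psi(y,\bar v)-\partial\Psi(y,\bar v)[v^1-\bar v]\}\,d\bar M_x.
$$
By the same inequalities and (14), both terms have second moment $O(N^{-2})$. □

**Lemma C.2.** *Let $b_n=\delta^{4\beta}+\delta_2^{2\beta}+n^{-1}$. For every cell $B$,*
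$$\Big\|\int_B\omega(x)\{\mathbb E\widehat\theta(x)-\Theta(M_x)\}\,dx\Big\|\le Cb_n/J.$$

*Proof.* Write $[R^k]$ for $k$ copies of the argument $R$. Independence of the folds, Lemma C.1, and Taylor's theorem give
$$
\mathbb E\widehat\theta(x)=\sum_{k=0}^3\frac{A_{k,x}[R_{k,x}^k]}{k!}+O(n^{-1}),\qquad\Theta(M_x)=\sum_{k=0}^3\frac{A_{k,x}[R_x^k]}{k!}+O(\delta^{4\beta}).
$$
The terms with $k=0$ agree. Fix $k\in\{1,2,3\}$ and a cube $b\subset B$ of grid $k$. Let $\mathsf P$ be the degree-$L_0$ Taylor polynomial of $M$ at the center of $b$, minus $\bar M$. On $b$, it is a polynomial of degree at most $L_0$, and (10) gives
$$\|\mathsf P\|\le C\delta^\beta,\qquad\|R-\mathsf P\|+\|R_k-\mathsf P\|\le C\delta_k^\beta.$$
Expand both multilinear expressions about $\mathsf P$. Since $R-R_k=M-\Pi_kM$,
$$
A_k[R^k]-A_k[R_k^k]=kA_k[\mathsf P^{k-1},M-\Pi_kM]+E_k,\tag{15}
$$
where $E_1=0$, $\|E_2\|\le C\delta_2^{2\beta}$, and $\|E_3\|\le C\delta^\beta\delta_3^{2\beta}$. Because $\delta_3^2=\delta\delta_2$,
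$$\delta^\beta\delta_3^{2\beta}=\delta^{2\beta}\delta_2^\beta\le\delta^{4\beta}+\delta_2^{2\beta}.$$

It remains to treat the first term on the right of (15). Let $x_B$ be the center of $B$, so that $\|\bar M_x-M_{x_B}\|\le C\delta^{\beta\wedge1}$ on $B$. Expand $D^k\Theta$ about $M_{x_B}$ to order $4\lceil\beta\rceil-1$ and evaluate at $\bar M_x$. This gives a polynomial $\widetilde A_{k,x}$ in $x$, of degree at most $(4\lceil\beta\rceil-1)L_0$, with
$$\|A_{k,x}-\widetilde A_{k,x}\|\le C\delta^{4\lceil\beta\rceil(\beta\wedge1)}\le C\delta^{4\beta}.$$
On $b$, the map $x\mapsto\omega(x)\widetilde A_{k,x}[\mathsf P_x^{k-1},\,\cdot\,]$ is an operator-valued polynomial of degree at most $L$. Its integral against $M-\Pi_kM$ over $b$ is zero by orthogonality. The integral of (15) against $\omega$ over $b$ is therefore $O(b_n\int_b|\omega|)$. Sum over $b$ and $k$. □

**Lemma C.3.** *Let $\mathsf K_1,\dots,\mathsf K_i$ be symmetric kernels with $\sup_x\int|\mathsf K_l(x,z)|\,dz\le C$ and $|\mathsf K_l|\le Cn/N_l$. Let $a_1,\dots,a_i$ be distinct folds. Suppose $H_x(y_1,\dots,y_i)$ is independent of these folds and $\sup_{x,\mathbf y}\mathbb E\|H_x(\mathbf y)\|^2\le g^2$. Then*
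$$
\sum_B\mathbb E\Big\|\int_B\omega(x)H_x\big[(\mathsf K_1\dot{\mathbb M}^{a_1})_x,\dots,(\mathsf K_i\dot{\mathbb M}^{a_i})_x\big]dx\Big\|^2\le\frac{Cg^2}{nh^d\,N_2\cdots N_i}.
$$

*Proof.* Apply the covariance identity in (11) once for each fold, and then Minkowski's inequality. The summand for $B$ is at most
$$
\frac{Cg^2}{n^i}\int\Big(\int_B|\omega(x)|\prod_l|\mathsf K_l(x,z_l)|\,dx\Big)^2dz_1\cdots dz_i
=\frac{Cg^2}{n^i}\iint_{B\times B}|\omega(x)\omega(x')|\prod_l\kappa_l(x,x')\,dx\,dx',
$$
where $\kappa_l(x,x')=\int|\mathsf K_l(x,z)\mathsf K_l(x',z)|\,dz$. Now use $\kappa_l\le Cn/N_l$ for $l\ge2$, together with $\int\kappa_1(x,x')\,dx'\le C$, $|\omega|\le Ch^{-d}$, and $\int|\omega|\le C$. □

### C.3 Asymptotic Representation over Cells

For one population, with fold labels taken modulo $K$, define
$$
W_B^{(\ell)}=\frac1K\sum_a\left\{\int_{B\times\mathbb R^p}\omega(z)A_1^\circ(y)\,d\dot{\mathbb M}^a(z,y)+\frac12\int_B\omega(x)A_2^\circ\big[(\Pi_2\dot{\mathbb M}^a)_x,(\Pi_2\dot{\mathbb M}^{a+1})_x\big]dx\right\}.\tag{16}
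$$
Put $W_B=W_B^{(2)}-W_B^{(1)}$.

**Lemma C.4.** *We have $Z_B=\omega_B\gamma(x_0)+\mu_B+W_B+r_B$, where $\mu_B$ is deterministic and the pairs $(W_B,r_B)$ are centered and independent across cells. Furthermore:*

*(a) $\sum_B\omega_B=1$, $\sum_B\omega_B^2\to0$, and $\|\sum_B\mu_B\|\le C(h^s+b_n)$. Under Assumption 4.3,*
$$\Big\|\sum_B\mu_B\Big\|^2+\sum_B\|\mu_B\|^2=o(a_n^2).$$

*(b) $\sum_B\mathbb E\|r_B\|^2=o(a_n^2)$.*

*(c) $a_n^{-2}\sum_B\operatorname{Cov}(W_B)-V\to0$ in trace norm, and $0<c\le\|V\|_{\rm op}\le\operatorname{tr}V\le C$.*

*(d) $\sum_B\mathbb E\|W_B\|^4=o(a_n^4)$.*

*Proof.* Set $\mu_B=\mathbb EZ_B-\omega_B\gamma(x_0)$ and $r_B=Z_B-\mathbb EZ_B-W_B$. Independence holds because every grid refines grid 0.

*Step 1: means.* We have $\sum_B\omega_B=\int G=1$ and $|\omega_B|\le C/J$. The moment conditions on $G$ give $\int\omega\gamma=\gamma(x_0)+O(h^s)$, so Lemma C.2 bounds $\sum_B\mu_B$. That lemma also gives $\|\mu_B\|\le C(h^{s\wedge1}+b_n)/J$. Since $J^{-1}\le Na_n^2$,
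$$\sum_B\|\mu_B\|^2\le Ca_n^2Nh^{2(s\wedge1)}+Cb_n^2/J.$$
Assumptions 4.2(iv) and 4.3, with $n^{-1}=o(a_n)$, prove (a).

*Step 2: remainders.* Treat one population and one shift of (5). Call a family of centered cell variables *negligible* if the sum of its second moments is $o(a_n^2)$. Use (13) for $k=0$. For $k\ge1$, substitute
$$\widehat R^a_k=R_k+(\Pi_k-\Pi_0)\dot{\mathbb M}^a,\qquad\|R_k\|\le C\delta^\beta,$$
and expand. We call the second summand a noise factor. The following cases exhaust the terms.

- After centering, the terms containing $\varrho_x$ contribute $O(J^{-1}N^{-2})$. The terms with $k\ge1$ and no noise factor contribute $O(J^{-1}N^{-1}\delta^{2\beta})$ after centering. Both bounds follow from Lemma C.1 and Minkowski's inequality, and both are $o(a_n^2)$.
- Terms with both a factor $R_k$ and a noise factor have at most two noise factors. Lemma C.3 with $g=C\delta^\beta$ bounds their contribution by $C\delta^{2\beta}a_n^2$.
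- The term with three noise factors contributes at most $C/(nh^dN\lambda)\le Ca_n^2/N$, by (9) and Lemma C.3.
- There remain the two linear terms of (13), and the terms with $k=1,2$ that contain only noise factors. Replace their coefficients by $\Gamma_{M_{x_0}}$, $\Gamma'_{M_{x_0}}$, $A_1^\circ$, and $A_2^\circ$, respectively. Since $\|\bar M_x-M_{x_0}\|\le Ch^{\beta\wedge1}$, Lemma C.3 applies to the changes with $g^2\le C(N^{-1}+h^{2(\beta\wedge1)})$. The changes are negligible.

In the quadratic term, also replace $\Pi_2-\Pi_0$ by $\Pi_2$. Each discarded term contains $\Pi_0$. Taking this as the second kernel in Lemma C.3 bounds its contribution by $C/(nh^dN)$.

Now average over shifts. Since $\Gamma_{M_{x_0}}+\Gamma'_{M_{x_0}}=A_1^\circ$, the linear terms add up to
$$K^{-1}\sum_a\int_B\omega(x)A_1^\circ[(\Pi_1\dot{\mathbb M}^a)_x]\,dx.$$
Because $\Pi_1(\omega\mathbf 1_B)=\omega\mathbf 1_B$, this is the linear part of (16). The quadratic terms give its other part. This proves (b).

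*Step 3: covariance.* The summands of (16) are mutually uncorrelated, since for any two of them some centered fold occurs in only one. The quadratic summand equals
$$
\iint_{z,z'\in B}\mathsf w(z,z')A_2^\circ(y,y')\,d\dot{\mathbb M}^a(z,y)\,d\dot{\mathbb M}^{a+1}(z',y'),\qquad\mathsf w(z,z')=\int\omega(x)\Pi_2(x,z)\Pi_2(x,z')\,dx.
$$
On each cube $b$ of grid 2, $\iint_{b\times b}\Pi_2^2=\binom{L+d}d$, and $\omega$ oscillates by $O(h^{-d}\delta_2/h)$. The projection identity and a Riemann sum give
$$
\iint\mathsf w^2=\iint\omega(x)\omega(x')\Pi_2(x,x')^2\,dx\,dx'=\binom{L+d}d\frac{R_G+o(1)}{h^d\delta_2^d}.
$$
Also $\int\omega^2=R_Gh^{-d}$ and $\sup_{z\in\mathcal W}\|M_z-M_{x_0}\|\to0$. By (3), $A_1^\circ=\phi_\ell/f_\ell$ and $A_2^\circ=\psi_\ell/f_\ell^2$. Hence (11) yields, in trace norm,
$$
\sum_B\operatorname{Cov}(W_B^{(\ell)})=\frac{R_G}{nh^d}\left\{\frac{\mathbb E[\phi_\ell\otimes\phi_\ell]}{\pi_\ell f_\ell}+\frac{K\binom{L+d}d\mathbb E[\psi_\ell\otimes\psi_\ell]}{4\lambda\pi_\ell^2f_\ell^2}\right\}+o(a_n^2).
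$$
Summing over $\ell$ and dividing by $a_n^2$ gives (7).

The trace of $V$ is bounded because $\phi_\ell$ and $\psi_\ell$ are bounded. By (3) and Jensen's inequality, $\mathbb E[\psi_1\otimes\psi_1]\succeq\mathbb E[\phi_1\otimes\phi_1]$. Thus $V\succeq c\,\mathbb E[\phi_1\otimes\phi_1]$ for every $\tau$. The first component of $\phi_1$ is $k_F(\cdot,Y_j)$ minus its mean, so Assumption 4.1(iii) completes (c).

*Step 4: fourth moments.* By (11), a linear summand of (16) has fourth moment at most
$$C\{J^{-2}(nh^d)^{-2}+J^{-1}(nh^d)^{-3}\}.$$
A quadratic summand is a sum of $N/\lambda$ independent centered variables $U_b$, one for each cube $b\subset B$ of grid 2. Each $U_b$ is a double compensated Poisson integral. Its integrand is bounded by $C/(nh^d\lambda)$, and each intensity has total mass at most $C\lambda$.

The fourth-moment bound in (11) is at most $(1+3\|\mu\|)\int\|g\|^4d\mu$. Applying (11) to the two folds in turn therefore gives
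$$\mathbb E\|U_b\|^2\le C(nh^d)^{-2},\qquad\mathbb E\|U_b\|^4\le C(nh^d\lambda)^{-4}(\lambda+\lambda^2)^2.$$
Since $N/\lambda=2^dnh^d/(J\lambda)$,
$$
\mathbb E\Big\|\sum_bU_b\Big\|^4\le3\Big(\sum_b\mathbb E\|U_b\|^2\Big)^2+\sum_b\mathbb E\|U_b\|^4\le C(J^{-2}a_n^4+J^{-1}a_n^6).
$$
Thus $\sum_B\mathbb E\|W_B\|^4\le Ca_n^4(J^{-1}+a_n^2)$, which proves (d). □

### C.4 Proof of Theorem 4.1

*Step 1: smooth functions.* Put $E_n=a_n^{-1}(\widehat\gamma-\gamma(x_0))$. Lemma C.4 gives $E_n=a_n^{-1}\sum_BW_B+o_p(1)=O_p(1)$.

Let $\varphi:\mathcal H\to\mathbb R$ be bounded with three bounded derivatives. Replace the $W_B$, one at a time, by independent centered Gaussian elements with the same covariances. Each Gaussian element has third absolute moment at most $C(\mathbb E\|W_B\|^2)^{3/2}\le C\mathbb E\|W_B\|^3$. By Taylor's theorem, the total change in $\mathbb E\varphi(a_n^{-1}\sum_BW_B)$ is at most
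$$
Ca_n^{-3}\sum_B\mathbb E\|W_B\|^3\le Ca_n^{-3}\Big(\sum_B\mathbb E\|W_B\|^2\Big)^{1/2}\Big(\sum_B\mathbb E\|W_B\|^4\Big)^{1/2}=o(1).
$$
For independent centered Gaussian elements $\mathbb G_0,\mathbb G_1$ with covariances $V_0,V_1$, Gaussian integration by parts gives
$$
\mathbb E\varphi(\mathbb G_1)-\mathbb E\varphi(\mathbb G_0)=\frac12\int_0^1\mathbb E\operatorname{tr}\big\{D^2\varphi(\sqrt u\,\mathbb G_1+\sqrt{1-u}\,\mathbb G_0)(V_1-V_0)\big\}\,du.\tag{17}
$$
With Lemma C.4(c), this shows $\mathbb E\varphi(E_n)-\mathbb E\varphi(\mathbb G)\to0$, uniformly over functions with common bounds.

Part (i) follows by taking functions of $\langle\gamma(x_0),\cdot\rangle$, because
$$a_n^{-1}(\widehat Q-Q)=2\langle\gamma(x_0),E_n\rangle+a_n\|E_n\|^2.$$

*Step 2: distribution functions.* Condition on all components of $\mathbb G$ except the one along a leading eigenvector of $V$. That component has variance at least $c$, and $\{u:u^2\in[t,t+\varepsilon]\}$ has length at most $2\sqrt\varepsilon$. Hence
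$$
\sup_{g\in\mathcal H,\ t}\mathbb P(t\le\|\mathbb G+g\|^2\le t+\varepsilon)\le C\sqrt\varepsilon.\tag{18}
$$
Let $\chi$ be a smooth nonincreasing function equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For fixed $\varepsilon,A,t_0$, the functions
$$
\varphi(z)=\chi\big((\|z+g\|^2-t)/\varepsilon\big),\qquad\|g\|\le A,\quad t\le t_0,\tag{19}
$$
have three uniformly bounded derivatives. Step 1 and (18) show that the distribution functions of $\|E_n+g\|^2$ and $\|\mathbb G+g\|^2$ differ by at most $C\sqrt\varepsilon+o(1)$ on $(-\infty,t_0]$. For larger $t$, monotonicity and Markov's inequality add at most $C(1+A^2)/t_0$.

Let $n\to\infty$, and then $\varepsilon\to0$ and $t_0\to\infty$. We obtain
$$
\sup_{P\in\mathcal P}\ \sup_{\|g\|\le A}\ \sup_t\big|\mathbb P(\|E_n+g\|^2\le t)-\mathbb P(\|\mathbb G+g\|^2\le t)\big|\to0.\tag{20}
$$
Taking $g=a_n^{-1}\gamma(x_0)$ proves (ii). The weighted-$\chi^2$ form follows by expanding $\mathbb G$ in an eigenbasis of $V$. □

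### C.5 Proof of Theorem 4.2

*Step 1: replacement of the cell statistics.* We have $Z_B-\omega_B\widehat\gamma-W_B=\mu_B+r_B-\omega_Ba_nE_n$. By Lemma C.4,
$$
\mathbb E^*\Big\|\sum_B\xi_B(Z_B-\omega_B\widehat\gamma-W_B)\Big\|^2=\sum_B\|\mu_B+r_B-\omega_Ba_nE_n\|^2=o_p(a_n^2).
$$

*Step 2: Gaussian comparison.* Given the data, $a_n^{-1}\sum_B\xi_BW_B$ is Gaussian with covariance $\widehat V=a_n^{-2}\sum_BW_B\otimes W_B$. Independence gives
$$
\mathbb E\|\widehat V-\mathbb E\widehat V\|_{\rm HS}^2+\operatorname{Var}(\operatorname{tr}\widehat V)\le2a_n^{-4}\sum_B\mathbb E\|W_B\|^4\to0.
$$
Together with Lemma C.4(c), this shows that $\|\widehat V-V\|_{\rm op}+|\operatorname{tr}(\widehat V-V)|=o_p(1)$.

The Hessian of a function (19) is
$$2\varepsilon^{-1}\chi'\,I+4\varepsilon^{-2}\chi''\,(z+g)\otimes(z+g),$$
and it vanishes unless $\|z+g\|^2\le t_0+\varepsilon$. Thus the right side of (17), with $V_1=\widehat V$ and $V_0=V$, is $o_p(1)$ uniformly over these functions. They are uniformly Lipschitz, so Step 1 transfers the comparison to the bootstrap sum in (8). The smoothing argument leading to (20) now proves the first assertion of (i).

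*Step 3: coverage and power.* The distribution of $\|\mathbb G\|^2$ is continuous by (18). For each small $\varepsilon>0$, with probability tending to one, $a_n^{-2}c^*_{1-\alpha}$ lies between its quantiles of orders $1-\alpha-\varepsilon$ and $1-\alpha+\varepsilon$. By (20) with $g=0$, the coverage probability is within $\varepsilon+o(1)$ of $1-\alpha$. Under the null, rejection is the complement of coverage. This proves (i).

Since $\operatorname{tr}V\le C$, we also have $c^*_{1-\alpha}=O_p(a_n^2)$. On $\mathcal P_1(r_n)$, $\widehat Q^{1/2}\ge r_n-O_p(a_n)$, which proves (ii). □

### C.6 Proof of Theorem 4.3

*Part (i).* The rate $\rho_n$ is the larger of the two expressions in (1). Write $\rho_n=n^{-e}$. Then $e<4\beta/d$, $e<s/d$, and
$$
\max\{n^{-1}\rho_n^{-d/s},\ n^{-2}\rho_n^{-d/s-d/(2\beta)}\}=\rho_n^2.\tag{21}
$$
Choose $\kappa>0$ so small that
$$4\beta(1-\kappa)/d>e,\qquad(1-\kappa)/d>e/s,\qquad\kappa<2e(s\wedge1)/s.$$
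Take $m>2/\kappa$. For $G$, take the polynomial that represents evaluation at zero on polynomials of degree less than $s$ in $L^2([-1,1]^d)$.

Let $t_n=\min(r_n/\rho_n,\log n)$ and $h=\rho_n^{1/s}t_n^{-1/d}$. Choose $\delta\asymp n^{-(1-\kappa)/d}$ with $2h/\delta$ an integer, and put
$$T=\big\lceil(\delta\rho_n^{-1/(2\beta)})^{1/2}\big\rceil.$$
Then $N\asymp n^\kappa$, $J\to\infty$, $Nh^{2(s\wedge1)}\to0$, and $\delta_2\asymp\min(\delta,\rho_n^{1/(2\beta)})$. The quantity $\lambda$ tends to $\infty$, $1$, or $0$ according as $\beta>\beta^*$, $\beta=\beta^*$, or $\beta<\beta^*$.

Since $1+\lambda^{-1}\asymp1+n^{-1}\rho_n^{-d/(2\beta)}$, equation (21) gives $a_n\asymp\sqrt{t_n}\,\rho_n$. Also $h^s+b_n=O(\rho_n)$. Hence Assumptions 4.2–4.3 hold and $a_n=o(r_n)$, so Theorem 4.2 applies.

With $t_n=1$, Assumption 4.2 still holds. Lemma C.4(a)–(c) then gives $\|\widehat\gamma-\gamma(x_0)\|=O_p(a_n+h^s+b_n)=O_p(\rho_n)$.

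*Part (ii).* We use the second-moment method (Ingster & Suslina, 2003). Take $r=r_n/c_0$ in Proposition A.1. Let $\mathbf P_*$ be the distribution of all the data under $P_*$. We construct a mixture $\mathbf P$ of null distributions such that, for some $q>0$,
$$
\int\Big(\frac{d\mathbf P}{d\mathbf P_*}\Big)^2d\mathbf P_*\le\exp\{C(r/\rho_n)^q\}.\tag{22}
$$

If $\beta\ge\beta^*$, use $P_0$ alone. The left side is at most $(1+Cr^2h_r^d)^{n_2}\le\exp(Cnr^{2+d/s})$, which is (22).

If $\beta<\beta^*$, then $2\beta<s$. Mix the distributions under $P_\epsilon$ over independent uniform signs. Let $p^{(\ell)}_\epsilon$ and $p_*^{(\ell)}$ be the densities of one observation, and let $\epsilon'$ be an independent copy of $\epsilon$. The left side of (22) equals
$$
\mathbb E\prod_\ell(1+I_\ell)^{n_\ell}\le\mathbb E\exp\Big(\sum_\ell n_\ell I_\ell\Big),\qquad I_\ell=\iint\frac{(p^{(\ell)}_\epsilon-p_*^{(\ell)})(p^{(\ell)}_{\epsilon'}-p_*^{(\ell)})}{p_*^{(\ell)}}\,dy\,dx\ \ge-1.
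$$
Write $\sum_\ell n_\ell I_\ell=\sum_{z\in\mathbb Z^d}D_z$ by restricting the $x$-integral to the cubes $\eta(z+[0,1)^d)$. At most $C(h_r/\eta)^d$ terms are nonzero. Each has mean zero by Proposition A.1. The density differences are $O(\sqrt r)$, so $|D_z|\le Cnr\eta^d$.

The variable $D_z$ depends only on the signs indexed by $z+\{0,1\}^d$. These variables are therefore independent within each of the $2^d$ residue classes of $z$ modulo 2. Hölder's inequality across classes and Hoeffding's lemma within classes give
$$
\mathbb E\exp\Big(\sum_zD_z\Big)\le\exp\{C(h_r/\eta)^d(nr\eta^d)^2\}\le\exp\{C'n^2r^{2+d/s+d/(2\beta)}\}.
$$
This is again (22).

By the level condition and the Cauchy–Schwarz inequality,
$$(1-\alpha-o(1))^2\le\{\mathbb E_{\mathbf P}(1-\varphi_n)\}^2\le e^{C(r/\rho_n)^q}\,\mathbb E_{\mathbf P_*}(1-\varphi_n).$$
If $r_n=O(\rho_n)$, the type II error at $P_*\in\mathcal P_1(r_n)$ is thus bounded away from zero. If $r_n=o(\rho_n)$, (22) implies $\|\mathbf P-\mathbf P_*\|\to0$, so the power at $P_*$ is at most $\alpha+o(1)$. □

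## D ASSOCIATION KERNELS WITH TWO DERIVATIVES

This appendix assumes the conditions of LTCC other than its first-stage Assumptions 4.4 and 4.5(iii). Specifically:

- The map $u\mapsto k_C(\cdot,u)$ is twice continuously differentiable.
- Near $x_0$, $f^{(\ell)}$ and $x\mapsto F_x^{(\ell)}$ have $\nu$ bounded continuous derivatives, the latter in total variation. Also $f_\ell>0$, and the margins at $x_0$ are continuous.
- $G$ is a bounded, compactly supported product kernel of order $\nu$.
- $n_1\asymp n_2$, $h_\ell\to0$, and $n_1h_1^d/(n_2h_2^d)$ has a finite positive limit.
- With $a_n^2=\sum_\ell(n_\ell h_\ell^d)^{-1}$, we have $a_n\to0$ and $h_\ell^\nu=o(a_n)$.

Choose $J\to\infty$ with $J(a_n+h_1^d+h_2^d)\to0$. Split each sample into $J$ batches $B$, each with two parts of size $\bar n=\lfloor n_\ell/(2J)\rfloor$. For part $a\in\{1,2\}$ of a batch, put
$$\widehat M^a=\frac1{\bar nh_\ell^d}\sum_iG\Big(\frac{X_i-x_0}{h_\ell}\Big)\Delta_{Y_i},\qquad
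\widehat\theta_B=\frac12\int\Psi(y,v_{\widehat M^1}(y))\,d\widehat M^2+\frac12\int\Psi(y,v_{\widehat M^2}(y))\,d\widehat M^1.$$
Set $\widehat\theta_B=0$ if either total mass is nonpositive. Define $Z_B=(\widehat\theta_B^{(2)}-\widehat\theta_B^{(1)})/J$ and $\omega_B=1/J$, and form $\widehat\gamma$, $\widehat Q$, and $Q^*$ as before.

**Proposition D.1.** *For each fixed pair of distributions satisfying these conditions, the conclusions of Theorems 4.1 and 4.2 hold with the covariance of LTCC,*
$$V=\lim_n\ a_n^{-2}\sum_\ell\frac{R_G}{n_\ell h_\ell^df_\ell}\,\mathbb E[\phi_\ell\otimes\phi_\ell].$$

*Proof.* Put $N=(Ja_n^2)^{-1}\asymp\bar nh_\ell^d$. Poissonizing all parts as in B.2 costs $O(J(h_1^d+h_2^d))=o(1)$. By Chebyshev's inequality, truncating $\Psi$ costs $O(J/N)=o(1)$. After truncation, $\Psi$ has two bounded derivatives.

The mean $\bar M=\mathbb E\widehat M^a$ satisfies $\|\bar M-M_{x_0}\|=O(h_\ell^\nu)$. Taylor's theorem gives (14) for $k=0$, with $\Psi(y,v_{\widehat M^1}(y))$ in place of $S_0$. The proof of (13) therefore yields
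$$
\widehat\theta_B=\Theta(\bar M)+D\Theta(\bar M)\big[\tfrac12(\widehat M^1+\widehat M^2)-\bar M\big]+\varrho_B,\qquad\mathbb E\|\varrho_B\|^2\le CN^{-2}.
$$
Take $W_B^{(\ell)}=J^{-1}A_1^\circ[\frac12(\widehat M^1+\widehat M^2)-\bar M]$, and define $W_B,\mu_B,r_B$ as in Lemma C.4. Then
$$
\|\mu_B\|\le CJ^{-1}(h_1^\nu+h_2^\nu+N^{-1})=o(a_n/J),\qquad\sum_B\mathbb E\|r_B\|^2=o\big((JN)^{-1}\big)=o(a_n^2).
$$
By (11), $a_n^{-2}\sum_B\operatorname{Cov}(W_B)\to V$ in trace norm, and $\sum_B\mathbb E\|W_B\|^4\le CJ^{-3}N^{-2}=o(a_n^4)$. The operator $V$ is nonzero because $k_F(\cdot,Y_j)$ is not constant. These are all the properties used in C.4 and C.5, so those proofs apply. □
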